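# The communication threshold of generalized canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $q$ sets of $d$ variables, observed on the same individuals, are held by $q$ sites. We ask how many bits the sites must exchange to carry out a generalized canonical correlation analysis (gCCA). In a Gaussian model with one canonical component per set and correlations $\rho_{kl}$ between these components, the threshold is $d\log_2 d/(2\Lambda)$, where $\Lambda$ is the maximum of $\sum_{k\ne l}\rho_{kl}^2z_kz_l$ over probability vectors $z$. The lower bound holds for every interactive protocol with a prescribed order of speakers. Its constant is exact in the limit of weak pairwise correlations, uniformly in $q$, even when the first eigenvalue is large. A process of Oja type, with a metric estimated online, attains it. When the correlations follow a graph, the threshold is governed by the clique number. For equally correlated sets, the logarithm persists when $q=d^\nu$ with $\nu<1$ and disappears when $\nu>1$.

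**Keywords:** communication complexity; Motzkin–Straus theorem; stochastic approximation; streaming gCCA

## 1. Introduction

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm of vectors or matrices, and $\|\cdot\|$ for the spectral norm. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $D(\cdot\|\cdot)$ are in nats. The symbols $O_P$ and $o_P$ refer to $d\to\infty$.

The gCCA of Carroll (1968) looks for what several sets of variables $Z^1,\dots,Z^q$ have in common. It is the eigenvector problem for $B=MC$, where $C$ is the covariance matrix of all the variables and the metric $M$ is block diagonal with blocks $\mathrm{Cov}(Z^k)^{-1}$. Monnez (2024) proved that the process of Oja and Karhunen (1985) solves this problem on a data stream while $M$ is being estimated. Each block of $M$ involves a single set. If the sets are recorded at different sites, the metric can therefore be learned locally, and only the eigenvector requires communication. This gives a way to compare stochastic approximation with every other method: leave observations, memory and computation free, and count the bits exchanged.

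For two sets, the number of observations needed by streaming methods was studied by Bhatia et al. (2018) and Gao et al. (2019). Distributed algorithms for gCCA were proposed by Hovine and Bertrand (2022) and Shrestha and Fu (2023). The closest lower bound is that of Hadar et al. (2019), who found the exact communication cost of estimating the correlation of two scalars. Sahasranand and Tyagi (2021) showed that detecting a correlation $\rho$ between a $d$-vector and a scalar costs about $d/\rho^2$ bits. Rahmani, Yassaee and Aref (2025) treated a whole cross-covariance matrix, which costs about $d^2$ bits, and Tan and Han (2026) a sparse one. The interactive lower bounds in these works concern two parties. Merging $q$ sites into two parties can lose a factor $q$ (Section 4.2).

We determine the threshold for $q$ sites with an arbitrary pattern of correlations. Section 2 states the lower bound (Theorem 1) and Section 3 evaluates it in particular cases. Section 4 defines a stochastic approximation process that attains it (Theorem 2). Section 5 shows that a different method does better when there are many more sets than variables per set (Theorem 3). Section 6 contains the proofs.

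Several ideas are borrowed. Sending the index of a maximum is due to Hadar and Shayevitz (2019). Simchowitz, El Alaoui and Recht (2018) showed that information on an eigenvector grows at most geometrically under matrix–vector queries. Fisher information under communication constraints was used by Hadar et al. (2019) and by Barnes, Han and Özgür (2020). Our use of the entropy power inequality follows Oohama (1998).

## 2. Lower bound theorem

Let $q,d\ge2$ and $Z=(Z^1,\dots,Z^q)$, where $Z^k\in\mathbb R^d$ has an invertible covariance matrix $C^k$. Assume:

(H1) $Z$ is centered Gaussian and $\mathrm{Cov}(Z^k,Z^l)=\rho_{kl}\,C^ku_ku_l^TC^l$ for $k\ne l$, where $u_k^TC^ku_k=1$. The correlation matrix $R=(\rho_{kl})$ of the variables $V^k=u_k^TZ^k$ is invertible and is not the identity.

The eigenvalues of $B$ are those of $R$, together with $1$. If $v$ is a first eigenvector of $R$, the first general component is proportional to $\sum_kv_kV^k$. The canonical component of the $k$th set is $\pm V^k$ when $v_k\neq0$ (Monnez 2024, Proposition 1). The sites know $R$, but not the $C^k$ or the $u_k$.

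Site $k$ holds the blocks $Z^k$ of $n$ i.i.d. observations of $Z$, with $n$ as large as desired. In a *protocol of $K$ bits*, the sites write $K$ bits on a public board, in an order of speakers fixed in advance. Each bit is any measurable function of the speaker's data, the previous bits, and private or shared randomness. Site $k$ then computes a vector $X^k\ne0$ from its data and the board. The correlation of the resulting component with $V^k$ is
$$c_k=\frac{u_k^TC^kX^k}{((X^k)^TC^kX^k)^{1/2}}.$$
The *accuracy* Acc of the protocol is the infimum of $\frac1q\sum_kE[c_k^2]$ over the unknown parameters.

Let $A_{kl}=\rho_{kl}^2$ for $k\ne l$ and $A_{kk}=0$. Let $\lambda$ be the smallest eigenvalue of $R$, and put
$$s_k^2=\sum_lA_{kl},\qquad \Lambda=\max\Big\{z^TAz:\ z_k\ge0,\ \sum_kz_k=1\Big\},\qquad K^*=\frac{d\log_2d}{2\Lambda}.$$
Assume:

(H2a) $\lambda\ge1-\varepsilon$. (H2b) $s_k^2\le\varepsilon$ for all $k$.

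**Theorem 1.** *For every $\eta>0$ there are $\varepsilon>0$ and $c<\infty$, depending only on $\eta$, such that under H1 and H2a,b every protocol of $K$ bits satisfies*
$$\mathrm{Acc}\le c\,q\,d^{\,(1+\eta)K/K^*-1}.$$

If the board is allowed to decide who speaks next, letting the sites speak in turn shows that the theorem holds with $qK$ in place of $K$. We do not prove the exact constant for such protocols, nor for strong pairwise correlations.

The proof uses Theorems 4 and 5 of Hadar et al. (2019, arXiv version), which build on Liu, Cuff and Verdú (2017). For two parties with inputs $x,y$, private randomness and board $W$, let $P^0$ be the law obtained by running the same protocol on independent inputs with the same marginals.

**Lemma 1.** *If $x,y\in\mathbb R^n$ consist of $n$ i.i.d. jointly Gaussian pairs of standard variables with correlation $\tau$, then $D(P_{x,W}\|P^0_{x,W})\le\tau^2I(W;x,y)$.*

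## 3. Particular cases of the correlation pattern

### 3.1 Lemma

Let $\bar\rho=\max_{k\ne l}|\rho_{kl}|$. The *graph of $R$* joins $k\neq l$ when $\rho_{kl}\ne0$.

**Lemma 2.** *We have $\bar\rho^2/2\le\Lambda\le(1-1/q)\bar\rho^2$. If $z$ attains $\Lambda$, then $(Az)_k=\Lambda$ whenever $z_k>0$.*

Thus $K^*$ is always more than half of its value for the best pair of sites alone.

### 3.2 Corollaries

1) Suppose that all the nonzero $|\rho_{kl}|$, $k\ne l$, equal $\rho$. Let $\omega$ be the size of the largest clique of the graph and $\Delta$ its largest degree. The theorem of Motzkin and Straus (1965) gives $\Lambda=\rho^2(1-1/\omega)$. Also $\lambda\ge1-\rho\Delta$ and $s_k^2\le\rho^2\Delta$.

**Corollary 1.** *If $\rho\Delta\le\varepsilon$, Theorem 1 holds with*
$$K^*=\frac{\omega}{2(\omega-1)}\,\frac{d\log_2d}{\rho^2}.$$

A graph without triangles has the same $K^*$ as a single edge. Since $K^*$ determines $\omega$, computing it from $R$ is NP-hard.

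2) Suppose that $\rho_{kl}=\rho>0$ for all $k\ne l$. The gap between the first two eigenvalues of $B$ is $\gamma=(q-1)\rho$. Here $\lambda=1-\rho$ and $s_k^2=\gamma^2/(q-1)$.

**Corollary 2.** *If $\gamma\le\varepsilon\sqrt{q-1}$, Theorem 1 holds with*
$$K^*=\binom q2\frac{d\log_2d}{\gamma^2}.$$

This covers any gap, however large, provided there are enough sets.

## 4. Application to streaming gCCA

### 4.1 Definition of the process

Fix an integer $b\ge1$ and $h\in(0,1/2)$. Let $\mu$ be the expected maximum of $2^b$ independent standard Gaussian variables.

In an *announcement*, site $l$ takes the next $2^b$ observations and writes the index of the one that maximizes $(X^l)^TZ^l$. This costs $b$ bits. Suppose that each site $l$ makes $m_l$ announcements, and let $Z^k_{(l,i)}$ be the $k$th block of the $i$th observation selected by $l$. Site $k$ can then compute
$$g^k=\sum_{l\ne k}\rho_{kl}\sum_{i=1}^{m_l}Z^k_{(l,i)}.$$

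Let $\hat C^k$ be the mean of $Z^k(Z^k)^T$ over all observations preceding the current step, and $\hat M^k$ its inverse. The first $\lceil d\ln d\rceil$ observations serve only for this estimate. Every vector $X^k$ is normed with respect to $\hat C^k$ when it is computed.

Let $z$ attain $\Lambda$, and call site $k$ *active* if $z_k>0$. At each *step*, site $l$ makes $m_l=\lceil z_lhd/(\mu^2\Lambda)\rceil$ announcements. Every active site then replaces $X^k$ by the normed version of
$$\tilde X^k=X^k+\frac\mu d\,\hat M^kg^k. \tag{1}$$
The conditional mean of $g^k$ is a weighted sum of the vectors $\mathrm{Cov}(Z^k,Z^l)X^l$. So (1) is a mini-batch process of Oja type, normed block by block.

A *tour* is a closed walk in the graph of $R$ that starts at an active site, visits every site and has at most $2q$ moves. In a move from $l$ to $k$, site $l$ alone makes $\lceil d\sqrt{\ln d}/\rho_{kl}^2\rceil$ announcements, and $X^k$ becomes the normed version of $\hat M^kg^k$.

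The process starts with one active site taking $X^k$ proportional to $\hat M^kZ^k$ for a new observation. There follow a tour from that site, $N=\lceil\ln d/\ln(1+h-h^2)\rceil$ steps (1), and a second tour.

### 4.2 Optimality of the process

We let $d\to\infty$ and allow $R$ to depend on $d$. Assume:

(H3) $q$ is fixed, the graph of $R$ is connected, and $\bar\rho/|\rho_{kl}|$ stays bounded on its edges.

**Theorem 2.** *Under H1 and H3, for every $\eta>0$ one can choose $b$ and $h$ so that the process uses $O(K^*)$ observations and, for large $d$, at most $(1+\eta)K^*$ bits. There is a random sign $\sigma$ such that $\sigma c_k\to1$ in probability for every $k$, uniformly in the unknown parameters.*

The sign is common to all sites, so the general component is recovered too. Combining Theorems 1 and 2 gives the threshold.

**Corollary 3.** *For every $\eta>0$ there is $\varepsilon>0$, independent of $q$, such that under H1, H2a,b and H3 the best accuracy tends to $0$ with $(1-\eta)K^*$ bits and to $1$ with $(1+\eta)K^*$ bits.*

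In Corollary 1 it is therefore optimal to let one largest clique speak, the other sites being silent outside the tours.

In Corollary 2 with $\gamma$ fixed and $q$ large, the threshold has order $q^2d\log d$. If the sites were merged into two equal groups, Theorem 2 would apply in dimension $qd/2$ with a correlation of order one, and order $qd\log d$ bits would suffice.

## 5. Application to gCCA with many sets

The factor $q$ in Theorem 1 makes the bound empty when $q\ge d$. The threshold does change at this scale.

**Theorem 3.** *Assume H1 with $q=\lceil d^\nu\rceil$ and $\rho_{kl}=\gamma/(q-1)$ for $k\ne l$, where $\gamma,\nu>0$ are fixed. Thus $K^*\sim q^2d\log_2d/(2\gamma^2)$.*

*(i) Let $\nu<1$ and $\eta>0$. The best accuracy tends to $0$ if $K\le(1-\nu-\eta)K^*$, and to $1$ if $K\ge(1+\eta)K^*$.*

*(ii) Let $\nu>1$. The best accuracy tends to $0$ if $K/(q^2d)\to0$, and to $1$ if $K/(q^2d)\to\infty$.*

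In the protocol for (ii), one site makes announcements along all its coordinate directions, and the other sites report inner products of what they received. Each report is very noisy, but their average replaces many steps of (1). The two constants in (i) do not match, and we leave that gap open.

## 6. Proofs of theorems

### 6.1 Some concepts of information theory and stochastic calculus

(P1) $E_P[\phi]\le D(P\|Q)+\ln E_Q[e^\phi]$.

(P2) Let $e_l$ be independent random vectors and $\sum w_l^2=1$. The differential entropy of $\sum w_le_l$ is at least the average, with weights $w_l^2$, of those of the $e_l$. This is a form of the entropy power inequality (Dembo, Cover and Thomas 1991).

(P3) For the uniform law on the unit sphere of $\mathbb R^d$ and smooth $f>0$ (Mueller and Weissler 1982),
$$E[f\ln f]-E[f]\ln E[f]\le\frac{E[|\nabla f|^2/f]}{2(d-1)},$$
where $\nabla$ is the spherical gradient.

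(P4) Let $(\mathbf B_r)_{0\le r\le1}$ be a standard Brownian motion in a Euclidean space. Let $f$ be a function bounded between two positive constants, and $P^f$ the law with density proportional to $f(\mathbf B_1)$. Its *Föllmer drift* is
$$\beta^f_r=E^f\Big[\frac{\mathbf B_1-\mathbf B_r}{1-r}\,\Big|\,\mathbf B_r\Big].$$
Under $P^f$, the process $\tilde{\mathbf B}=\mathbf B-\int\beta^fdr$ is a Brownian motion (Föllmer 1985; Lehec 2013). For another such function $g$, Girsanov's formula gives
$$\ln\frac{dP^f}{dP^g}=\int_0^1\langle\beta^f-\beta^g,d\tilde{\mathbf B}\rangle+\frac12\int_0^1|\beta^f-\beta^g|^2dr.$$
Hence $D(P^f\|P^g)=\frac12E^f\int|\beta^f-\beta^g|^2dr$.

(P5) A Brownian motion with an adapted drift $\beta$ has, at time 1, relative entropy at most $\frac12E\int|\beta|^2dr$ with respect to the standard Gaussian law (Lehec 2013, Proposition 1).

### 6.2 Proof of Theorem 1

Take every $C^k$ equal to the identity, and draw $\theta=(u_1,\dots,u_q)$ with independent uniform unit vectors. Let $\mathbf Z^k$ be the $d\times n$ data matrix of site $k$, and $x_k=(\mathbf Z^k)^Tu_k$. Each $\mathbf Z^k$ is standard Gaussian and independent of $\theta$. Given $\theta$, the parts of the $\mathbf Z^k$ orthogonal to the $u_k$ are independent of each other and of $(x_1,\dots,x_q)$.

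Fix the shared randomness. Let $W_t=(U_1,\dots,U_t)$ be the first $t$ bits, and $K_k$ the total number of bits written by site $k$. Then
$$P(W_t=w\mid\mathbf Z^1,\dots,\mathbf Z^q,\theta)=\prod_kf^k_w(\mathbf Z^k), \tag{2}$$
where $f^k_w$ is the probability that site $k$ writes its bits of $w$ when shown the other bits. Flipping each bit with a very small probability changes the accuracy arbitrarily little. We may therefore assume that the $f^k_w$ are bounded below by a positive constant.

Let $Q^k$ be the law obtained when $\mathbf Z^k$ is replaced by an independent standard Gaussian matrix before the protocol is run. Define
$$I_k(t)=I(W_t;x_k\mid\theta),\qquad J_k(t)=I(u_k;\mathbf Z^k,W_t),$$
$$D_k(t)=D\big(P_{\theta,\mathbf Z^k,W_t}\,\|\,Q^k_{\theta,\mathbf Z^k,W_t}\big),\qquad \alpha_k(t)=\big\|E[u_ku_k^T\mid\mathbf Z^k,W_t]\big\|.$$
Every estimator satisfies $E[c_k^2]\le E[\alpha_k(K)]$. We use three lemmas.

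**Lemma 3.** *Consider a two-party protocol with inputs $x,y$. Let $D=D(P_{x,W}\|P^0_{x,W})$, and let $S$ be the sum of $I(U_i;x\mid W_{i-1})$ over the bits written by the holder of $x$.*

*(a) $I(W;x\mid y)\le S\le I(W;x)\le S+D$.*

*(b) For inputs as in Lemma 1, $D\le\frac{\tau^2}{1-\tau^2}\big(S+I(W;y\mid x)\big)$.*

*(c) For independent standard Gaussian inputs, $E\big[\langle E[y\mid W],x\rangle^2\big]\le2I(W;x,y)$.*

**Lemma 4.** *At every time $t$, we have $I_k\le K_k+D_k$ and*
$$D_k\le\frac1\lambda\Big(s_k^2I_k+\sum_lA_{kl}I_l\Big),\qquad J_k\le\frac1\lambda\Big(\sum_lA_{kl}I_l+\frac{s_k^2K_k}{d-1}\Big).$$

**Lemma 5.** *Let $0<\delta\le1/2$. Then*
$$E[\alpha_k(t)]\le\frac{2J_k(t)+\ln(1/\delta)}{(1-\delta)d}. \tag{3}$$
*There are nondecreasing functions $F_k\ge I_k$, with $F_k(0)=0$, such that if site $k$ writes $m_k$ of the bits $t'+1,\dots,t$, then*
$$F_k(t)-F_k(t')\le\frac{m_k\ln2}{(1-\delta)^2}E[\alpha_k(t)]+\frac8\delta\big(D_k(t)+1\big). \tag{4}$$

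**Outline of the proof.** Lemma 5 limits what a site can tell about its canonical component by what it knows of its canonical vector. Lemma 4 limits what it knows by what the others have told. Step 1 combines them into a linear recursion whose coefficients depend on who speaks. Step 2 gives one Lyapunov function for all orders of speakers. Step 3 iterates.

**Step 1.** Fix $\delta\le1/200$ and take $\varepsilon=\delta^3$. Below, $c_0$ denotes absolute constants and $c_\delta$ constants depending only on $\delta$. Put
$$\kappa=\Lambda K/d,\qquad F=(F_k),\qquad T=\sum_kF_k,\qquad j=AF/\Lambda.$$
By Lemma 2, $A_{kl}\le2\Lambda$. Hence $0\le j_k\le2T$ and $s_k^2\le2q\Lambda$. Lemma 4 gives
$$J_k\le\frac{\Lambda j_k+4q\kappa}{1-\delta},\qquad\sum_kD_k\le4\delta^3T. \tag{5}$$

Cut the protocol into blocks of $\lceil\delta d/\Lambda\rceil$ bits, the last one possibly shorter. There are at most $\kappa/\delta+1$ blocks. Since $\Lambda\le\delta^3$, each has at most $2\delta d/\Lambda$ bits. For a block $(t',t]$ put
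$$h_k=\frac{2\Lambda m_k\ln2}{(1-\delta)^4d},\qquad \bar h=\sum_kh_k\le3\delta.$$
Quantities without a time argument are taken at time $t$. By (3), (4) and (5), there are $r_k\ge0$ such that
$$0\le F_k-F_k(t')\le h_kj_k+r_k,\qquad\sum_kr_k\le32\delta^2T+\Gamma, \tag{6}$$
where $\Gamma=c_\delta\,q(1+\kappa)/\Lambda$.

**Step 2.** Let
$$\Phi=2T^2-F^TAF/\Lambda.$$
The definition of $\Lambda$ gives $F^TAF\le\Lambda T^2$, so $\Phi\ge T^2$.

The matrix of the quadratic form $\Phi$ has entries $2-A_{kl}/\Lambda\ge0$. The form is therefore nonnegative at the nonnegative vector $F-F(t')$. Expanding around $F$ gives
$$\Phi-\Phi(t')\le2\sum_k\big(F_k-F_k(t')\big)(2T-j_k).$$
Now $j_k(2T-j_k)\le T^2$ and $0\le2T-j_k\le2T$. By (6),
$$\Phi-\Phi(t')\le(2\bar h+128\delta^2)T^2+4T\Gamma\le(2\bar h+129\delta^2)\Phi+4\Gamma^2/\delta^2.$$
Consequently
$$\Phi\le e^{2\bar h+c_0\delta^2}\big(\Phi(t')+4\Gamma^2/\delta^2\big).$$

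**Step 3.** We have $\Phi(0)=0$, and the sum of $\bar h$ over all blocks is $2\kappa\ln2/(1-\delta)^4$. Therefore
$$T(K)\le\Phi(K)^{1/2}\le c_\delta(1+\kappa)^{1/2}\,\Gamma\,2^{(2+c_0\delta)\kappa}.$$
By (3) and (5),
$$E[\alpha_k(K)]\le c_\delta\,\frac qd\,(1+\kappa)^{3/2}\,2^{(2+c_0\delta)\kappa}.$$
Choose $\delta$ with $c_0\delta\le\eta$, and bound $(1+\kappa)^{3/2}$ by a constant times $2^{\eta\kappa}$. Since $2^{2\kappa}=d^{K/K^*}$, the theorem follows. ∎

### 6.3 Proofs of Lemmas 2, 3, 4, 5

**Proof of Lemma 2.** For the lower bound, put mass $1/2$ on each site of a best pair. For the upper bound, $z^TAz\le\bar\rho^2(1-|z|^2)$. At a maximizer, the partial derivatives $2(Az)_k$ are equal on the support of $z$, and their $z$-average is $2\Lambda$. ∎

**Proof of Lemma 3.** (a) A bit $U_i$ written by the holder of $x$ is independent of $y$ given $(x,W_{i-1})$, and symmetrically. The chain rule gives the first two inequalities. For a bit written by the holder of $y$, the law $P^0(U_i\mid x,W_{i-1})$ does not depend on $x$. Hence
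$$I(U_i;x\mid W_{i-1})\le E\big[D(P_{U_i|x,W_{i-1}}\|P^0_{U_i|x,W_{i-1}})\big].$$
The right-hand sides add up to $D$.

(b) By Lemma 1 and (a), $D\le\tau^2\big(S+D+I(W;y\mid x)\big)$.

(c) Run the same protocol on inputs with correlation $\tau$. Let $f_w$ be the factor in (2) of the holder of $y$, and let $\zeta$ be standard Gaussian. The likelihood ratio of $(x,W)$ with respect to $\tau=0$ is
$$L_\tau=\frac{E_\zeta[f_W(\tau x+\sqrt{1-\tau^2}\,\zeta)]}{E_\zeta[f_W(\zeta)]}=1+\tau\langle E[y\mid W],x\rangle+o(\tau).$$
The relative entropy in Lemma 1 is the expectation under $\tau=0$ of $L_\tau\ln L_\tau-L_\tau+1\ge0$. Divide by $\tau^2$, let $\tau\to0$ and apply Fatou's lemma. The term $I(W;x,y)$ is continuous in $\tau$, because $W$ takes finitely many values and the law of the inputs is continuous in total variation. ∎

**Proof of Lemma 4.** Fix $k$ and write $W=W_t$. By (2), the likelihood ratio defining $D_k$ depends on $\mathbf Z^k$ only through $x_k$. Given $\theta$, apply Lemma 3a to the inputs $x_k$ and $(x_l)_{l\ne k}$. This gives $I_k\le K_k+D_k$.

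If $s_k=0$, then $D_k=J_k=0$. Assume $s=s_k>0$.

1) *Reduction to a star.* The conditional covariance matrix of $(V^l)_{l\ne k}$ given $V^k$ is the inverse of a principal submatrix of $R^{-1}$. Its eigenvalues are thus at least $\lambda$. We can therefore realize
$$x_l=\rho_{kl}x_k+G_l+\sqrt\lambda\,e_l,\qquad l\ne k.$$
Here $G=(G_l)$ is Gaussian, the $e_l$ are standard Gaussian in $\mathbb R^n$, and $\theta$, $\mathbf Z^k$, $G$ and the $e_l$ are independent. Put
$$\Theta=(\theta,G),\qquad\xi=\frac1s\sum_{l\ne k}\rho_{kl}e_l,\qquad y=\frac{sx_k+\sqrt\lambda\,\xi}{\sqrt{s^2+\lambda}}.$$
Then
$$x_l=G_l+\frac{\rho_{kl}}s\big(sx_k+\sqrt\lambda\,\xi\big)+\sqrt\lambda\Big(e_l-\frac{\rho_{kl}}s\xi\Big),$$
and the last terms are jointly independent of $(\xi,\mathbf Z^k,\Theta)$. Given $\Theta$, the other sites thus act as one party with input $y$ and private randomness. The correlation $\tau$ of $x_k$ and $y$ satisfies $\tau^2/(1-\tau^2)=s^2/\lambda$.

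2) *Information about $\xi$.* Given $(x_k,\Theta)$ the $e_l$ are independent. By (2) they remain independent when $W$ is also given. So P2 yields
$$I(W;\xi\mid x_k,\Theta)\le\sum_{l\neq k}\frac{A_{kl}}{s^2}I(W;x_l\mid x_k,\Theta)\le\sum_l\frac{A_{kl}}{s^2}I_l. \tag{7}$$
The second inequality is Lemma 3a given $\theta$. One party is site $l$, with input $x_l$. The other consists of all the remaining sites, with input $(x_k,G)$.

3) *Bound on $D_k$.* A bit $U_i$ of site $k$ is independent of $G$ given $(x_k,W_{i-1},\theta)$. Hence the sum of $I(U_i;x_k\mid W_{i-1},\Theta)$ over these bits is at most $I_k$. Adding $G$ to the variables that define $D_k$ can only increase the relative entropy. Lemma 3b given $\Theta$ therefore shows that
$$D_k\le\frac{s^2}\lambda\big(I_k+I(W;\xi\mid x_k,\Theta)\big),$$
and (7) gives the stated bound.

4) *Bound on $J_k$.* Let $\Theta'=((u_l)_{l\ne k},G)$. Since $u_k$ is independent of $(\mathbf Z^k,\Theta')$, we have $J_k\le I(u_k;W\mid\mathbf Z^k,\Theta')$. By part 1,
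$$P(W=w\mid\mathbf Z^k,\Theta)=f_w^k(\mathbf Z^k)\,g_w\big((\mathbf Z^k)^Tu_k\big),\qquad g_w(x)=E_\xi[\psi_w(sx+\sqrt\lambda\,\xi)],$$
where the bounded function $\psi_w$ depends on $\Theta'$ but not on $u_k$. Differentiating the Gaussian density gives
$$\nabla\ln g_W(x_k)=\frac s{\sqrt\lambda}\,\bar\xi,\qquad\bar\xi=E[\xi\mid W,x_k,\Theta].$$
Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $u_k^\perp$, and $y_i=(\mathbf Z^k)^Tv_i$. Apply P3 in the variable $u_k$ for each $w$, and sum over $w$:
$$J_k\le\frac{s^2}{2\lambda(d-1)}\sum_{i=1}^{d-1}E[\langle\bar\xi,y_i\rangle^2].$$
Given $(x_k,\Theta)$, the vectors $y_i$ and $\xi$ are independent standard Gaussian inputs of a two-party protocol. By Lemma 3c the sum is at most
$$2(d-1)\,I(W;\xi\mid x_k,\Theta)+2\sum_iI(W;y_i\mid\xi,x_k,\Theta).$$
The $y_i$ are conditionally independent, so the last sum is at most $I(W;\mathbf Z^k\mid\xi,x_k,\Theta)$. Only the bits of site $k$ contribute to this information, which is therefore at most $K_k\ln2$. Now use (7). ∎

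**Proof of Lemma 5.** We drop the index $k$.

1) *Proof of (3).* For a fixed unit vector $w$ and a standard Gaussian vector $\zeta$, the variable $\langle w,\zeta\rangle^2$ has the law of $|\zeta|^2\langle w,u\rangle^2$ with $u$ uniform and independent of $\zeta$. Jensen's inequality then gives
$$E\exp\big((1-\delta)d\langle w,u\rangle^2/2\big)\le\delta^{-1/2}.$$
Take for $w$ a first unit eigenvector of $E[uu^T\mid\mathbf Z,W_t]$. Apply P1 to the joint law of $u$ and $(\mathbf Z,W_t)$ and to the product of their laws. This gives (3).

2) *Definition of $F$.* Using an independent Brownian bridge, realize $\mathbf Z$ as the endpoint of a Brownian motion $\mathbf B$ in $\mathbb R^{d\times n}$. For a process $\beta$ write $[\beta]^2=\frac12E_P\int_0^1|\beta_r|^2dr$.

Let $\beta(t)$ and $\beta^0(t)$ be the Föllmer drifts of the conditional laws of $\mathbf Z$ given $(\theta,W_t)$ under $P$ and under $Q$. The second law has density proportional to $f_{W_t}$ with respect to the Gaussian law. Hence $\beta^0(t)$ is a function of $(\mathbf B,W_t)$ alone. By P4 and the chain rule,
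$$[\beta(t)-\beta^0(t)]^2\le D(t).$$

Set $F(t)=[\beta(t)^Tu]^2$. Then $F(0)=0$, and $F(t)\ge I(W_t;x\mid\theta)$ by P5. By the definition of the drift, $\beta_r(t')$ is the conditional expectation of $\beta_r(t)$ given $(\mathbf B_r,\theta,W_{t'})$. Let $\Psi=\beta^0(t)-\beta^0(t')$. Since $D(t')\le D(t)$,
$$F(t)-F(t')=\big[(\beta(t)-\beta(t'))^Tu\big]^2\le\Big([\Psi^Tu]+2\sqrt{D(t)}\Big)^2\le\frac{[\Psi^Tu]^2}{1-\delta}+\frac{4D(t)}\delta. \tag{8}$$
Let $\mathcal E=\frac12\int_0^1|\Psi_r|^2dr$. Conditioning on $(\mathbf B,W_t)$ gives
$$[\Psi^Tu]^2\le E_P[\alpha(t)\mathcal E]. \tag{9}$$

3) *The energy $\mathcal E$ rarely exceeds the length of the message.* Let $\pi$ be the ratio of the Gaussian means of $f_{W_t}$ and $f_{W_{t'}}$. Work under $Q$ given $W_t$. Since $f_{W_t}\le f_{W_{t'}}$, P4 gives
$$L+\mathcal E\le\ln(1/\pi),$$
where $L=\int\langle\Psi,d\tilde{\mathbf B}\rangle$ has quadratic variation $2\mathcal E$. The variable $\exp(-\delta L-\delta^2\mathcal E)$ has expectation at most 1. Therefore
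$$E_Q\big[e^{\delta(1-\delta)\mathcal E}\mid W_t\big]\le\pi^{-\delta}.$$
Under $Q$, $\pi$ is the product of the conditional probabilities of the site's $m$ bits, each given the preceding board. Summing over the bits from last to first gives $E_Q[1/\pi]=2^m$. Hence $E_Q[\pi^{-\delta}]\le2^{m\delta}$.

Put $Y=(1-\delta)\mathcal E-m\ln2$. We have shown that $E_Q[e^{\delta Y}]\le1$, so $E_Q[e^{\delta Y_+}]\le2$. By P1, $E_P[Y_+]\le(D(t)+1)/\delta$. Since $\alpha\le1$,
$$(1-\delta)E_P[\alpha(t)\mathcal E]\le m\ln2\;E_P[\alpha(t)]+\frac{D(t)+1}\delta.$$
With (8) and (9), this proves (4). ∎

### 6.4 Proof of Theorem 2

**Step 1. Preliminaries.** The process is equivariant under invertible linear maps of each set. The law of the $c_k$ is thus free of the unknown parameters, and we take every $C^k$ equal to the identity $\mathrm{Id}$.

The extreme singular values of an $n\times d$ standard Gaussian matrix lie within $2\sqrt d$ of $\sqrt n$, except with probability at most $2e^{-d/2}$ (Davidson and Szarek 2001). So, with probability tending to 1, $\|\hat M^k-\mathrm{Id}\|=O((\ln d)^{-1/2})$ at all the $O(\ln d)$ steps and moves. At each step or move we condition on the past and assume that this bound has held so far. In particular $|X^k|=1+o(1)$.

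By Gaussian regression, $Z^k_{(l,i)}=\rho_{kl}c_l\,\zeta\,u_k+Z'$. Here $\zeta$ is a maximum of $2^b$ standard Gaussian variables. The vector $Z'$ is independent of $\zeta$ and centered Gaussian with covariance $\mathrm{Id}-\rho_{kl}^2c_l^2u_ku_k^T$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\zeta\le1$. With $v=\sum_lA_{kl}m_l$, we obtain
$$g^k=\mu\Big(\sum_lA_{kl}m_lc_l\Big)u_k+\chi. \tag{10}$$
The noise $\chi$ is centered, with covariance at most $v\,\mathrm{Id}$. If $\Pi$ is the projection on $u_k^\perp$, then $\Pi\chi$ is Gaussian with covariance $v\Pi$.

**Step 2. The tours.** In a move from $l$ to $k$ we have $v/d\to\infty$. Suppose that $c_l>0$ and $1/c_l=O_P(\sqrt d)$. By (10),
$$\langle u_k,\hat M^kg^k\rangle=\mu vc_l(1+o_P(1)),\qquad|\Pi\hat M^kg^k|=o(vc_l)+O_P(\sqrt{vd}).$$
Hence $c_k>0$ with probability tending to 1, and
$$1/c_k\le1+o_P(1/c_l). \tag{11}$$
The initial correlation $c$ satisfies $1/|c|=O_P(\sqrt d)$. Let $\sigma$ be its sign. Replacing every $u_k$ by $\sigma u_k$ leaves the law of later observations unchanged, so we take $\sigma=1$. By (11) there is a deterministic $y_0=o(d)$ such that, with probability tending to 1, every $c_k$ is at least $y_0^{-1/2}$ after the first tour.

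**Step 3. The recursion.** For an active site, Lemma 2 gives $hd/\mu^2\le v\le hd/\mu^2+q$. Suppose that all active sites have $c_l\ge y^{-1/2}$.

By (10), the mean of $(\mu/d)g^k$ is a multiple of $u_k$ with coefficient between $hy^{-1/2}$ and $h+o(1)$. Its noise has variance at most $(h+o(1))/d$ in every direction. By Chebyshev's inequality, except with probability $O(y/d)$,
$$\langle u_k,\tilde X^k\rangle\ge(1+h-h^2/3)\,y^{-1/2}.$$
The variable $|\Pi X^k+(\mu/d)\Pi\chi|^2$ has mean at most $1+h+o(1)$ and variance $O(1/d)$. Also $|(\mu/d)g^k|\le3$ except with probability $O(1/d)$, so the error in the metric changes $\tilde X^k$ by $o(1)$. Thus, except with probability $O(d^{-1/2})$,
$$|\Pi\tilde X^k|^2\le1+h+o(1).$$

Put $a=1+h-h^2$. For large $d$, the new $c_k$ is then positive and satisfies $c_k^{-2}\le1+y/a$. Define $y_{i+1}=1+y_i/a$, so that $y_i\le a^{-i}y_0+a/(a-1)$. The total probability of failure is
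$$O\Big(\sum_{i<N}y_i/d+Nd^{-1/2}\Big)=o(1).$$
Since $y_N=O(1)$, (11) shows that every $c_k$ tends to 1 in probability after the second tour.

**Step 4. The cost.** By H3 the tours use $O(d\sqrt{\ln d}/\Lambda)=o(K^*)$ bits. The $N$ steps use at most
$$Nb\Big(\frac{hd}{\mu^2\Lambda}+q\Big)=(1+o(1))\,\frac{2b\ln2}{\mu^2}\,\frac h{\ln a}\,K^*$$
bits. The two ratios tend to 1 as $b\to\infty$ and $h\to0$. Each announcement uses $2^b$ observations, so $O(K^*)$ observations are used in all. ∎

### 6.5 Proof of Theorem 3

Put $\rho=\gamma/(q-1)$. Then $\lambda\to1$ and $s_k^2\to0$.

**Step 1. Part (i).** Theorem 1 gives the first assertion. For the second, apply Theorem 2 to a fixed large number $q_0$ of sites, for which $\Lambda=\rho^2(1-1/q_0)$. One of these sites then makes the announcements of one more move. All the other sites use these same announcements, and (11) applies to each of them.

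**Step 2. Lower bound in (ii).** By Lemma 4, $\sum_kI_k\le K+o(1)\sum_kI_k$. So $\sum_kI_k\le2K$ for large $d$. The bound on $J_k$ then gives $\frac1q\sum_kJ_k=O(\rho^2K)$. By (3),
$$\mathrm{Acc}=O\big((\rho^2K+1)/d\big),$$
which tends to 0 when $K=o(q^2d)$.

**Step 3. The protocol for (ii).** Each site first whitens its data with an empirical covariance matrix computed from preliminary observations. As their number grows, any fixed number of later whitened observations approaches, in total variation, a sample from H1 with identity blocks. The approximation is uniform in the parameters and costs no bits. We may therefore take $C^k=\mathrm{Id}$.

Take $b=1$ and $m=\lceil(\mu\rho)^{-2}\rceil$, and put $a=\sqrt m\,\mu\rho\in[1,2]$. Site 1 starts from a uniform unit vector $X$. Let $c=\langle X,u_1\rangle$. A *round* has three parts.

1. Site 1 makes $dm$ announcements along $X$. Each site $k\ge2$ divides the sum of its selected blocks by $\sqrt{dm}$. It obtains $Y^k$, with mean $a\sqrt d\,c\,u_k$.
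2. For each $i\le d$, site 1 makes $m$ announcements along its $i$th coordinate vector. Site $k$ divides the sum by $\sqrt m$. It obtains $Y^k_i$, with mean $a\,u_{1i}\,u_k$.
3. Each site $k\ge2$ writes the $d$ numbers $\langle Y^k,Y^k_i\rangle$. Site 1 forms $X'$ with coordinates $X'_i=\frac1{q-1}\sum_k\langle Y^k,Y_i^k\rangle$, and replaces $X$ by $X'/|X'|$.

The written numbers are truncated at $\pm q^2$ and rounded to multiples of $1/q$. Their second moments are $O(d)$, so with probability tending to 1 none is truncated. Rounding changes $X'$ by at most $\sqrt d/q$. A round costs $2dm+O(qd\ln q)=O(q^2d)$ bits.

**Step 4. Analysis of a round.** By the regression used for (10), each of the stacked vectors $(Y^k)_{k\ge2}$ and $(Y^k_i)_{k\ge2}$ has covariance at most $(1+\gamma)\mathrm{Id}$. These $d+1$ vectors are independent given the past. Hence
$$\bar Y=\frac1{q-1}\sum_k\langle Y^k,u_k\rangle=a\sqrt d\,c+O_P(q^{-1/2}),\qquad\sum_k|Y^k|^2=O_P(qd).$$
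Given the $Y^k$, we have $X'=a\bar Yu_1+\chi$ before rounding. The coordinates of $\chi$ are independent and centered, with variance at most
$$(1+\gamma)\sum_k|Y^k|^2/(q-1)^2=O_P(d/q).$$
Thus $\langle\chi,u_1\rangle=O_P(\sqrt{d/q})$ and $|\chi|=O_P(d/\sqrt q)$. The rounding error is smaller than both.

Initially $1/|c|=O_P(\sqrt d)$. Whenever this holds, the fact that $d/q\to0$ gives $\langle X',u_1\rangle=a^2\sqrt d\,c\,(1+o_P(1))$. The new correlation $c'$ therefore satisfies
$$\frac1{|c'|}\le1+O_P\Big(\frac{d^{-(\nu-1)/2}}{|c|}\Big).$$
After a fixed number of rounds greater than $1/(\nu-1)$, we have $|c|\to1$ in probability.

Finally, site 1 spends the remaining bits on announcements along $X$. Their number $m'$ satisfies $m'\rho^2/d\to\infty$. By (11), the sum of the selected blocks at any other site has a squared correlation tending to 1 in probability. Hence $\mathrm{Acc}\to1$. ∎
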